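# Polynomial-Time Risk of Root Density Estimation under Two Average-Case Hypotheses

Claude

*Autonomous unpublished manuscript*

> "No one can embrace the unembraceable."
> Koz'ma Prutkov

**Abstract**

The estimation of a density $p=|\psi|^2$ from $n$ observations is considered, where the psi function is an unknown combination of $s$ given basis functions. In any basis, maximum likelihood attains the squared Hellinger risk $s/n$ up to a logarithm, but it requires a nonconvex search. The convex fit of a density matrix is shown to attain $\min\{\sqrt{s/n},\,s^2/n\}$ up to a logarithm. Two conditional lower bounds are proved for the worst case over bases. Both hold when the model is exact and the estimator may output any distribution.

The first assumes that a planted sign vector with inverse-polynomial noise cannot be detected in a random subspace below the quadratic threshold. It shows that, for $n=\lceil s^\gamma\rceil$ with any rational $\gamma>1$, no polynomial-time estimator improves on the density-matrix rate by a power of $s$. The second assumes instead the hardness of random 3-XOR equations with inverse-polynomial noise. It shows that, for vector-valued psi functions (general quantum measurements) and $\gamma$ close to 1, no polynomial-time estimator improves on $(s/n)^{2/3}$ by a power of $s$. Under the same assumption, a computational gap is obtained for rank-one matrix regression.

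**Introduction**

The accuracy of a statistical method is usually judged by the number of parameters that it has to estimate. This is justified only if the estimator can be computed. When the likelihood has many local maxima, a small number of parameters may be of no practical use.

The root density estimator of Bogdanov [1] represents a density in the form

$$p(x)=|\psi(x)|^2,\qquad \psi(x)=\sum_{i=0}^{s-1}c_i\varphi_i(x), \tag{I.1}$$

and estimates the state vector $c$ by maximum likelihood. Related models are studied in econometrics [2] and machine learning [3]. Two properties are put forward in [1]. First, the asymptotic squared error for a real state vector is $\chi^2_{s-1}/(4n)$, whatever the basis. Second, the likelihood equation can be solved by a fast iteration even when $s$ is large. The convergence of the iteration is analyzed there for small deviations only.

This leaves open whether any polynomial-time method attains an error of order $s/n$ in every basis. The natural convex alternative replaces the state vector by a density matrix [4, 5], which has about $s^2$ parameters. For suitable random measurements, convex methods lose little [6]. The question for an arbitrary basis is whether an algorithm can profit from knowing that the state is pure.

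Put

$$\Phi(s,n)=\min\left\{\sqrt{s/n},\; s^2/n\right\}. \tag{I.2}$$

The following results are obtained for the squared Hellinger risk.

1. In every basis, up to logarithms, the maximum likelihood state vector has risk at most $s/n$, and the maximum likelihood density matrix has risk at most $\Phi(s,n)$ (Theorem 1). This result is unconditional.

2. Assume that a sign vector with inverse-polynomial noise, planted in a random $d$-dimensional subspace with $d^a$ coordinates, cannot be detected in polynomial time for $a<2$ (Hypothesis A). Then, for $n=\lceil s^\gamma\rceil$ and every rational $\gamma>1$, no polynomial-time estimator has worst-case risk smaller than $\Phi(s,n)$ by a power of $s$ (Theorem 2). Real scalar bases suffice. Thus, in the worst case, purity does not improve the exponent of the polynomial-time risk.

3. Assume that polynomially superlinear systems of random 3-XOR equations with inverse-polynomial noise are pseudorandom (Hypothesis B, a standard assumption in cryptography). Then, for vector-valued bases and $\gamma$ close to 1, the same statement holds with $(s/n)^{2/3}$ in place of $\Phi(s,n)$ (Theorem 3).

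Let us compare these statements with earlier work. Meiburg [7] proved that maximizing the likelihood over pure states is NP-hard, even approximately. That result concerns one optimization problem with arbitrary data. It does not restrict an estimator that receives a genuine sample and may leave the model. Computational gaps for other quantum learning problems are studied by the low-degree method in [8].

A gap between fast and slow rates is known in sparse regression for estimators that must output a sparse vector [9]. The closest predecessor of Theorem 2 is the work of Buhai, Ding and Tiegel [10], who obtained a quadratic gap for unrestricted estimators in sparse regression from a planted Gaussian problem. Random constraint systems were used for sample-size lower bounds for halfspaces in [11] and for tensor completion in [12]. We know of no earlier computational lower bound for unrestricted estimators in the exact model (I.1).

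## 1. Psi Function, Density Matrix, and Polynomial-Time Estimators

Let $\varphi_0,\dots,\varphi_{s-1}$ be orthonormal functions on a measure space, with values in $\mathbb C^r$. The case $r=1$ is called *scalar* and is the setting of [1]. For $r>1$, the symbol $|\psi(x)|$ in (I.1) denotes the Euclidean length. This case describes a psi function with an unobserved discrete variable.

Let $M(x)$ be the Gram matrix of the vectors $\varphi_i(x)$. It is nonnegative, and $\int M(x)\,dx$ is the unit matrix. Every quantum measurement with finitely many outcomes has this form. A density matrix $\rho$, that is, a nonnegative $s\times s$ matrix of unit trace, determines the density

$$p_\rho(x)=\operatorname{Tr}\rho M(x). \tag{1.1}$$

The pure state $\rho=cc^*$ gives (I.1).

The loss is the squared Hellinger distance

$$H^2(p,p')=\int\left(\sqrt p-\sqrt{p'}\right)^2dx. \tag{1.2}$$

We use two standard facts: $H^2$ is subadditive over products, and the total variation distance does not exceed $H$.

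For computational statements the sample space is finite. A *polynomial-time estimator* is a randomized algorithm with the following input: rational tables of $s$ functions spanning a space $V$, and $n$ independent observations from a distribution proportional to $|\psi|^2$, where $0\ne\psi\in V$. It outputs any probability vector $\hat p$, in time polynomial in the length of the input. The tables need not be orthonormal, since they can be orthonormalized in polynomial time. The *worst-case risk* is the supremum of $\mathbb E H^2(\hat p,p)$ over all such tables and all $\psi$.

A test between a planted law and a null law has *advantage* equal to its acceptance probability under the first law minus that under the second. We say that it *succeeds* if the advantage is bounded below by a positive constant for all large input sizes.

## 2. Accuracy of Two Maximum Likelihood Estimators

In this section $n\ge s\ge2$, and $C$ denotes absolute constants. The true density $p$ has the form (1.1). The expectation under $p$ is denoted by $P$, and the sample average by $P_n$. The argument combines the usual envelope method [13] with Maurey's sampling method [14].

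A density matrix of rank at most $k$ has the form $AA^*$, where $A$ is an $s\times k$ matrix of unit Frobenius norm. Take a $\zeta$-net of these matrices with $\zeta=1/(2sn^2)$ and at most $(3/\zeta)^{2ks}$ elements. To each element $A'$ assign the envelope

$$p^+=p_{A'A'^*}+2\zeta\operatorname{Tr}M .$$

We have $\|AA^*-A'A'^*\|\le2\|A-A'\|_F$. Hence every $\rho$ of rank at most $k$ has an envelope satisfying

$$p^+\ge p_\rho,\qquad \int(p^+-p_\rho)\,dx=n^{-2}. \tag{2.1}$$

Let $G$ be one of the two increasing functions chosen below, and put

$$W=n\max_{p^+}\left[P_n\ln G(p^+/p)-\ln PG(p^+/p)\right].$$

The expectation of $e^W$ does not exceed the number of envelopes. Jensen's inequality therefore gives

$$\mathbb EW\le Cks\ln n. \tag{2.2}$$

Since $\ln t\le t-1$, every $\rho$ of rank at most $k$ and its envelope satisfy

$$P_n\ln G(p_\rho/p)\le PG(p^+/p)-1+W/n. \tag{2.3}$$

*State vector.* Let the true state be pure, and let $\hat p$ maximize the likelihood over pure states. Take $k=1$ and $G(t)=\sqrt t$. The left side of (2.3) is nonnegative for $\hat p$. By (2.1),

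$$\int\sqrt{p^+p}\,dx\le 1-\tfrac12H^2(\hat p,p)+1/n.$$

Consequently,

$$H^2(\hat p,p)\le2(W+1)/n. \tag{2.4}$$

*Density matrix.* Put

$$f(t)=\frac{t-1}{t+1},\qquad \Delta(p')=\int\frac{(p-p')^2}{p+p'}\,dx .$$

For every density $p'$,

$$Pf(p'/p)=-\tfrac12\Delta(p'),\qquad Pf^2(p'/p)\le\Delta(p'),\qquad H^2(p',p)\le\Delta(p').$$

Take $G=e^{f/2}$. This function has Lipschitz constant at most 2 on $[0,\infty)$, and $G\le1+f/2+f^2/6$. Thus $PG(p^+/p)\le1-\Delta(p_\rho)/12+2n^{-2}$. For all $\rho$ of rank at most $k$, (2.3) now gives

$$\Delta(p_\rho)\le-6P_nf(p_\rho/p)+12(W+1)/n. \tag{2.5}$$

Let $\hat p=p_{\hat\rho}$ have log likelihood within 1 of the maximum over all density matrices. The density $(p+\hat p)/2$ also belongs to this model. Therefore

$$P_nf(\hat p/p)=P_n\frac{2\hat p}{p+\hat p}-1\ge P_n\ln\frac{2\hat p}{p+\hat p}\ge-\frac1n. \tag{2.6}$$

With $k=s$, formulas (2.2), (2.5) and (2.6) bound the risk by $Cs^2\ln n/n$.

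To obtain the other branch of (I.2), write $\hat\rho=\sum_i\lambda_ie_ie_i^*$. Consider the unit vector $v=\sum_i\sigma_i\sqrt{\lambda_i}\,e_i$ with independent uniform signs $\sigma_i$. The variable $v^*M(x)v$ has mean $\hat p(x)$. Since $|M_{ij}|^2\le M_{ii}M_{jj}$ in the basis $e_i$, its variance is at most $2\hat p(x)^2$.

Let $\rho'$ be the average of $k$ independent copies of $vv^*$. At each point, $t'=p_{\rho'}/p$ has mean $t=\hat p/p$ and variance at most $2t^2/k$. The identity

$$f(t')=f(t)+f'(t)(t'-t)-\frac{2(t'-t)^2}{(1+t)^2(1+t')}$$

shows that the mean of $f(t')$ lies between $f(t)-4/k$ and $f(t)$. In particular, the mean of $\Delta(p_{\rho'})$ is at least $\Delta(\hat p)$. Apply (2.5) to $\rho'$, average over the signs, and use (2.6):

$$H^2(\hat p,p)\le\frac{24}k+\frac{12W+18}n. \tag{2.7}$$

If $n\ge s\ln n$, choose $k=\lceil\sqrt{n/(s\ln n)}\rceil$. Otherwise use $H^2\le2$. The following has been proved.

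**Theorem 1.** *Let $n\ge s\ge2$, and let the basis be arbitrary.*

*(a) If the true state is pure, the maximum likelihood estimator over pure states has risk at most $Cs\ln n/n$.*

*(b) For any true state, pure or mixed, a density matrix whose log likelihood is within 1 of the maximum has risk at most*

$$C\min\left\{\sqrt{\frac{s\ln n}{n}},\ \frac{s^2\ln n}{n}\right\}.$$

The estimator in (b) runs in polynomial time. Indeed, mixing a state with the maximally mixed state, with weight $1/(4n)$, lowers the log likelihood by less than $1/2$. One may therefore require all eigenvalues of $\rho$ to be at least $1/(4ns)$. On this convex set the log likelihood is concave and has a polynomial Lipschitz constant, so the ellipsoid method applies [15].

## 3. Paired Distributions. Estimator as a Test

Both lower bounds use the same family of distributions. The sample space consists of $J$ pairs of points $(j,+)$ and $(j,-)$. For $u\in\{\pm1\}^J$ and $0<\varepsilon<1$, put

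$$p_u(j,\pm)=\frac{1\pm\varepsilon u_j}{2J}. \tag{3.1}$$

An estimate $\hat p$ gives a guess for each sign: $+1$ if $\hat p(j,+)\ge\hat p(j,-)$, and $-1$ otherwise. The next statement is a form of Assouad's lemma [16].

**Lemma 1.** *(a) The fraction of wrong guesses is at most $4H^2(\hat p,p_u)/\varepsilon^2$.*

*(b) Let $u$ be uniform and $n\varepsilon^2\le J/16$. Suppose that the estimator receives $n$ observations from $p_u$ and an object $Y$, which is independent of them given $u$. Let $S$ be a nonempty set of pairs such that reversing any one sign in $S$ changes the law of $Y$ by at most $1/16$ in squared Hellinger distance. Then, with probability at least $1/8$, more than $1/8$ of the guesses in $S$ are wrong.*

*Proof.* The number $\tau=(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon})^2$ lies between $\varepsilon^2$ and $2\varepsilon^2$. The point $(\sqrt{p_u(j,+)},\sqrt{p_u(j,-)})$ has squared distance $\tau/(4J)$ from the diagonal. A wrong guess contributes at least this amount to the loss, which proves (a).

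Reversing one sign changes $p_u$ by $\tau/J$ in squared Hellinger distance. For a sign in $S$, the law of the whole input therefore changes by at most $1/16+2n\varepsilon^2/J<1/4$. The total variation distance is then less than $1/2$, so this sign is guessed wrongly with probability at least $1/4$. A variable in $[0,1]$ with mean at least $1/4$ exceeds $1/8$ with probability at least $1/8$. ∎

We will construct a space $V$ from $u$ and an instance of a testing problem. For a planted instance, $p_u$ will be generated, exactly or very nearly, by a psi function in $V$, although the dimension of $V$ is much smaller than $J$. An accurate estimator then recovers almost all the signs. For a null instance, the tables of $V$ will reveal little about each sign, and part (b) forbids this recovery.

## 4. Sign of the Psi Function. Planted Vector in a Random Subspace

Consider a matrix with $\lfloor d^a\rfloor$ rows in $\mathbb R^d$. Under the null law, the rows are independent standard Gaussian vectors. Under the planted law, a unit vector $\theta$ is drawn uniformly. Given $\theta$, the rows are independent and standard Gaussian in the directions orthogonal to $\theta$. The component of a row along $\theta$ is, independently,

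$$v=\sqrt{1-\eta^2}\,\sigma+\eta g,\qquad \eta=d^{-b}, \tag{4.1}$$

where $\sigma$ is a uniform sign and $g$ is an independent standard Gaussian variable. A test may read any polynomial number of digits of the entries.

**Hypothesis A.** *For all rational $1<a<2$ and $b>0$, no polynomial-time test succeeds between these two laws.*

This is a testing form, at polynomial signal-to-noise ratio, of the conjecture of Davis, Díaz and Wang [17]. It is supported by low-degree lower bounds up to the quadratic threshold [18], and by sum-of-squares lower bounds for $a<3/2$ [19]. The noise is essential: without it, lattice reduction solves the problem [20, 21]. Those algorithms are not known to tolerate inverse-polynomial noise.

Fix a rational $\gamma>1$ and $\delta>0$. Suppose that a polynomial-time estimator has worst-case risk at most $s^{-\delta}\Phi(s,n)$ over real scalar bases, for $n=\lceil s^\gamma\rceil$ and all large $s$. We derive a successful test.

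*Parameters.* Given $d$, put

$$s=\left\lceil d^{\,\max\{1,\,2/(\gamma-1)\}}\right\rceil,\qquad n=\lceil s^\gamma\rceil,\qquad k=\lfloor s/d\rfloor .$$

If $\gamma\ge3$, then $s=d$. If $\gamma<3$, then $n$ is of order $sd^2$. In both cases,

$$n\ge sd^2,\qquad \Phi(s,n)=O(sd/n). \tag{4.2}$$

Choose a rational $a\in(1,2)$ with $2-a<\delta$, and an integer $b$ so large that $n\eta^2\to0$. Let $m=\lfloor d^a/2\rfloor$ and $J=km$. Choose a power of two $\varepsilon$ such that

$$\frac J{64n}<\varepsilon^2\le\frac J{16n}.$$

We have $J\le sd$, and $\varepsilon^2$ is of order $d^{a-2}sd/n$. Hence

$$d\varepsilon^2\le\tfrac1{16},\qquad s^{-\delta}\Phi(s,n)=o(\varepsilon^2),\qquad\eta^2=o(\varepsilon^2). \tag{4.3}$$

*The test.* Divide the $J$ pairs into $k$ blocks of $m$ pairs. Attach a $2m\times d$ matrix to each block, with one row for each point. For one uniformly chosen block, use the first $2m$ rows of the matrix under test. For the other blocks, generate independent planted matrices.

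Draw $u$ uniformly, and multiply the row of the point $(j,\pm)$ by $\sqrt{1\pm\varepsilon u_j}$. The $kd$ columns of the resulting block-diagonal matrix, completed by zero columns to a total of $s$, are the tables of $V$. Draw $n$ observations from $p_u$ and run the estimator. Accept if at most $1/8$ of the guesses in the chosen block are wrong.

We first analyze the test with exact real entries. Rounding is treated afterwards.

*Planted case.* Use the hidden vectors $\theta$ of the blocks as expansion coefficients. Then $V$ contains the function

$$\psi(x)=\sqrt{p_u(x)}\;v_x ,$$

where the $v_x$ have the law (4.1). We have $\mathbb E(|v_x|-1)^2\le\mathbb E(v_x-\sigma_x)^2\le2\eta^2$. Normalizing a vector at most doubles its distance from a unit vector. The distribution $p_\psi$ proportional to $\psi^2$ therefore satisfies

$$\mathbb EH^2(p_\psi,p_u)\le8\eta^2. \tag{4.4}$$

Since $n\eta^2\to0$, replacing the sample by a sample from $p_\psi$ changes the acceptance probability by $o(1)$. After this replacement the model is exact, and the assumed risk bound gives

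$$\mathbb EH^2(\hat p,p_u)\le2s^{-\delta}\Phi(s,n)+16\eta^2=o(\varepsilon^2).$$

By Lemma 1(a), the expected fraction of wrong guesses is $o(1)$. The blocks are independent and have the same law, so the chosen position is independent of $u$ and of the estimator's input. The expected fraction in the chosen block is thus also $o(1)$. The test accepts with probability $1-o(1)$.

*Null case.* Fix the position of the chosen block. Reversing one of its signs affects the law of only two rows of the tables. It interchanges the variances $1+\varepsilon$ and $1-\varepsilon$ of $2d$ independent Gaussian entries. The Hellinger affinity for one entry is $(1-\varepsilon^2)^{1/4}$. The squared Hellinger distance between the two laws of the tables is therefore

$$2-2(1-\varepsilon^2)^{d/2}\le d\varepsilon^2\le\tfrac1{16}. \tag{4.5}$$

By Lemma 1(b), the test accepts with probability at most $7/8$.

*Rounding.* Round the entries to $d$ binary places after scaling the rows. The entries have polynomially bounded densities, so the rounded values can be found from $2d$ places of the original entries, except with probability $o(1)$. In the planted case, rounding adds an exponentially small term to (4.4). In the null case, it cannot increase the distance (4.5).

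The test runs in polynomial time and has advantage at least $1/8-o(1)$. This gives the main result for scalar bases.

**Theorem 2.** *Assume Hypothesis A. Let $\gamma>1$ be rational, $\delta>0$, and $n=\lceil s^\gamma\rceil$. No polynomial-time estimator has worst-case risk at most*

$$s^{-\delta}\min\left\{\sqrt{s/n},\;s^2/n\right\}$$

*for all large $s$. This holds even if only real scalar bases and real psi functions are allowed.*

The densities in this proof are, with high probability, uniformly close to the uniform density. Thus the difficulty is not caused by small values of $p$. It lies in the signs of $\psi$, which the observations do not show.

## 5. Noisy Parity Equations. Hiding Signs in Quadratic Forms

Hypothesis A is specific to a Gaussian problem with very small noise. It is desirable to obtain a gap from an older and independent assumption as well.

Draw $\lceil N^{1+\alpha}\rceil$ independent uniform triples $(i,j,k)$ of distinct indices from $\{1,\dots,N\}$. Under the null law, the triples have independent uniform labels $y=\pm1$. Under the planted law, a secret $z\in\{\pm1\}^N$ is drawn uniformly, and

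$$y=z_iz_jz_k\,e. \tag{5.1}$$

The noise signs $e$ are independent and equal $-1$ with probability $N^{-\beta}$.

**Hypothesis B.** *There exist rational $\alpha,\beta>0$ for which no polynomial-time test succeeds between these two laws.*

This is the noisy 3-XOR assumption, also called sparse learning parity with noise [22, 23]. The exponents may be arbitrarily small.

*Several secrets.* We need a version with $w=O(\ln N)$ independent secrets and noises on the same $\lceil N^{1+\alpha/2}\rceil$ triples. In this *$w$-fold problem*, $z_i$, $y$ and $e$ belong to $\{\pm1\}^w$, and (5.1) holds coordinatewise. Under the null law all labels are uniform.

Hypothesis B excludes a successful test for this problem too. Suppose that such a test exists. Place an ordinary instance in a uniformly chosen coordinate, generate planted labels in the earlier coordinates, and use uniform labels in the later ones. The acceptance probabilities telescope, giving an advantage of order at least $1/w$ on $\lceil N^{1+\alpha/2}\rceil$ equations.

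Now split a full instance into about $N^{\alpha/2}$ batches of this size. In each batch, multiply the labels by $z'_iz'_jz'_k$ with a fresh uniform $z'$. The batches become independent instances. Compare the acceptance frequency on them with that on equally many null batches generated by the test. The sampling error is of order $N^{-\alpha/4}=o(1/w)$, so this comparison succeeds.

Call a quadratic form a *form of length $L$* if it is given as a sum of $L$ terms $\pm c_ec_{e'}$, with repetitions allowed. The following construction stores $Nq^2$ arbitrary signs in a vector with about $Nq$ coordinates.

**Lemma 2.** *Let $0<\omega<\min\{\alpha/4,\beta/2\}$, and let $q=2^w$ satisfy $N^\omega\le q<2N^\omega$. There are numbers*

$$J=Nq^2,\qquad s=\Theta(Nq\ln^2N),\qquad L_0=\Theta(q\ln N),$$

*with $L_0$ even, and a polynomial-time procedure with the following properties. From a $w$-fold instance and $u\in\{\pm1\}^J$, it produces forms $A_1,\dots,A_J$ of length $L_0$ on $\mathbb R^s$.*

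*(a) For a planted instance, with probability $1-o(1)$ there exists $c\in\{\pm1\}^s$ such that $A_j(c)=4u_j$ for all $j$.*

*(b) For a null instance, the law of the forms does not depend on $u$.*

*Proof.* Index the signs as $u_{i,t,v}$, where $1\le i\le N$, $1\le t\le q$, and $v\in\{\pm1\}^w$. For each $(i,t,v)$, reserve $w$ equations with first index $i$. The choice depends only on the triples, and no equation is used twice.

Each $i$ requires $wq^2=o(N^{\alpha/2})$ equations. By the Chernoff bound, enough are available for all $i$ with probability $1-o(1)$. Otherwise the procedure outputs fixed forms.

For $x\in\{\pm1\}^w$ and $T\subseteq\{1,\dots,w\}$, write $x^T=\prod_{l\in T}x_l$. We use the identity

$$\sum_Tv^Tx^T=q\,\mathbf 1\{x=v\}. \tag{5.2}$$

The first $2Nq$ variables of the forms are denoted by $Z_{i,T}$ and $h_{i,t}$. In the vector required in (a), they take the values

$$Z_{i,T}=z_i^T,\qquad h_{i,t}=u_{i,t,z_i}. \tag{5.3}$$

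Thus only one of every $q$ signs is stored directly, and the secret determines which one.

Fix $(i,t,v)$ and write $u_*=u_{i,t,v}$. Let $(i,j_l,k_l)$, $l=1,\dots,w$, be the reserved triples. Multiply the $l$-th coordinate of the label of the $l$-th triple by $u_*$, and call the resulting vector $\tilde y_l$. For nonempty $T$, let $l(T)=\max T$. Define

$$A^0_{i,t,v}=\sum_Tv^T\,Z_{i,T}\,h_{i,t}\;-\sum_{T\ne\emptyset}v^T\,\tilde y_{l(T)}^{\,T}\,Z_{j_{l(T)},T}\,Z_{k_{l(T)},T}. \tag{5.4}$$

This is a form of length $2q-1$. Its coefficients are computed without knowing the secret.

Suppose that the reserved equations contain no noise, and substitute (5.3). Since $l(T)\in T$, we have

$$\tilde y_{l(T)}^{\,T}\,z_{j_{l(T)}}^T\,z_{k_{l(T)}}^T=u_*\,z_i^T .$$

By (5.2), the second sum in (5.4) equals $u_*(q\mathbf 1\{z_i=v\}-1)$. The first sum equals $q\mathbf 1\{z_i=v\}\,u_{i,t,z_i}=q\mathbf 1\{z_i=v\}\,u_*$. Hence

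$$A^0_{i,t,v}=u_{i,t,v}. \tag{5.5}$$

It remains to correct the noise. We arrange the errors in sparse matrices and factor these matrices, a device due to Jain, Lin and Sahai [24].

Let $D_{i,t,v}=u_{i,t,v}-A^0_{i,t,v}$, evaluated at (5.3). This is an integer of absolute value at most $2q$. It can be nonzero only if one of the $w^2$ noise signs in the reserved equations equals $-1$. Given the triples, these noise events are independent for different $(i,t,v)$. Each has probability at most $w^2N^{-\beta}\le q^{-2}$ for large $N$.

Put $K=\lceil\ln N\rceil$. For a given $i$, the $q\times q$ matrix $(D_{i,t,v})_{t,v}$ has at least $K$ nonzero entries with probability at most

$$\binom{q^2}Kq^{-2K}\le\frac1{K!}.$$

Since $N/K!\to0$, all $N$ matrices have fewer than $K$ nonzero entries with probability $1-o(1)$. On this event,

$$D_{i,t,v}=\sum_{\nu=1}^K\sum_{l=0}^{w+1}2^l\,g_{i,\nu,l}(t)\,g'_{i,\nu}(v), \tag{5.6}$$

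with all factors $g,g'$ in $\{0,\pm1\}$. Here $g'_{i,\nu}$ is the indicator of the column of the $\nu$-th nonzero entry. The function $g_{i,\nu,l}$ is the indicator of its row, multiplied by the sign of the entry and by the $l$-th binary digit of its absolute value. Unused factors are zero.

Each number $2g$ or $2g'$ is a sum of two signs. Introduce these signs as further variables. There are $2NKq(w+3)$ of them, which gives the stated order of $s$.

Four times the right side of (5.6) is now a fixed form in the new variables. Its length is $4K(4q-1)$, if the factors $2^l$ are expressed by repetition. Add this form to $4A^0_{i,t,v}$. The sum has length

$$L_0=4(2q-1)+4K(4q-1)$$

and takes the value $4u_{i,t,v}$. This proves (a).

The forms depend on $u$ only through the modified labels $\tilde y_l$. For a null instance, these labels are independent and uniform whatever $u$ is. This proves (b). ∎

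## 6. Psi Function with Several Components. Rank-One Regression

For rational $1<\gamma<4$, put $\omega=(\gamma-1)/(4-\gamma)$, so that $\gamma(1+\omega)=1+4\omega$. There is $\gamma_0>1$, depending only on $\alpha$ and $\beta$, such that $\omega$ satisfies the condition of Lemma 2 for $1<\gamma<\gamma_0$.

Take $s$ and $J$ from that lemma, and let $n=\lceil s^\gamma\rceil$. By adding pairs of opposite terms, increase the length of every form to the smallest even integer

$$L\ge\max\left\{L_0,\;16\sqrt{n/J}\right\}.$$

Put $\varepsilon=4/L$. Then $n\varepsilon^2\le J/16$. Moreover,

$$s=N^{1+\omega+o(1)},\qquad n=N^{1+4\omega+o(1)},\qquad L=N^{\omega+o(1)},$$

and consequently

$$\varepsilon^2=(s/n)^{2/3}\,s^{o(1)}. \tag{6.1}$$

For $c\in\mathbb R^s$, define a psi function $\psi_c$ with $L$ components. A term $\sigma c_ec_{e'}$ of $A_j$, where $\sigma=\pm1$, contributes the component $c_e\pm\sigma c_{e'}$ at the point $(j,\pm)$. The map $c\mapsto\psi_c$ is linear, so its image is a space $V$ spanned by $s$ functions with integer tables.

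For the sign vector $c$ of Lemma 2(a),

$$|\psi_c(j,\pm)|^2=2\left(L\pm A_j(c)\right)=2L(1\pm\varepsilon u_j). \tag{6.2}$$

This psi function generates exactly the distribution $p_u$.

Suppose that a polynomial-time estimator has worst-case risk at most $s^{-\delta}(s/n)^{2/3}$, which is $o(\varepsilon^2)$ by (6.1). Given a $w$-fold instance, draw $u$ uniformly, construct $V$, and run the estimator on $n$ observations from $p_u$. Accept if at most $1/8$ of the guesses are wrong.

For a planted instance, (6.2) and Lemma 1(a) show that the test accepts with probability $1-o(1)$. For a null instance, the tables are independent of $u$, and Lemma 1(b) bounds the acceptance probability by $7/8$. The test succeeds, which contradicts Hypothesis B.

**Theorem 3.** *Assume Hypothesis B. There is $\gamma_0>1$ with the following property. Let $\gamma\in(1,\gamma_0)$ be rational, $\delta>0$, and $n=\lceil s^\gamma\rceil$. No polynomial-time estimator has worst-case risk at most*

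$$s^{-\delta}(s/n)^{2/3}$$

*for all large $s$, when vector-valued bases are allowed. Real psi functions with $(n/s)^{1/3}s^{o(1)}$ components suffice.*

Lemma 2 also applies to regression. Let the forms $A_j$ be known, and suppose that one observes

$$Y_j=\tfrac14A_j(c)+\xi_j,\qquad j=1,\dots,J, \tag{6.3}$$

where $c\in\{\pm1\}^s$ is unknown and the $\xi_j$ are independent standard Gaussian variables. This is linear regression on the rank-one matrix $cc^{\mathsf T}$, with $J$ larger than $s$ by a power of $s$. Least squares over the $2^s$ candidates estimates the $J$ means with average squared error $O(s/J)$, by the standard bound for a finite model.

Under Hypothesis B, no polynomial-time estimator of these means has worst-case error tending to zero. For a planted instance with uniform $u$, such an estimator would recover all but a fraction $o(1)$ of the signs from the values $u_j+\xi_j$. For a null instance the forms are independent of $u$, and each sign is guessed wrongly with probability at least $\mathbb P(\xi_1>1)$. Comparing the fraction of wrong guesses with half this constant gives a successful test.

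**Conclusions**

A psi function with $s$ coefficients permits density estimation with risk $s/n$, up to a logarithm, in every basis. Under Hypothesis A, this accuracy is not available in every basis to polynomial-time methods. Their best worst-case exponent is that of $\min\{\sqrt{s/n},\,s^2/n\}$, and it is attained by the density-matrix estimator, which does not use purity. Under Hypothesis B, a polynomial gap remains for general measurements, in a polynomial range of sample sizes.

Both lower bounds are conditional. Some complexity assumption is needed, since $\mathrm P=\mathrm{NP}$ would allow the likelihood to be maximized over pure states, to the required accuracy, in polynomial time. Hypothesis B has not been shown to give the exponent $1/2$, or to give a gap for scalar bases.

The bounds concern the worst basis and do not apply to every familiar one. For the one-dimensional Chebyshev–Hermite basis used in [1], the products $\varphi_i\varphi_j$ span a space of dimension only $2s-1$. There the density-matrix estimator already attains $s/n$ up to a logarithm, by the general theory in [25].
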